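# Returning Unrecognized: Optimizing Long-term User Engagement without User Identities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation affects both whether a user clicks and how soon the user comes back. Bandit algorithms for long-term engagement learn the second effect by linking successive visits of the same user. We ask what is lost when visits cannot be linked, so that the system sees only its own traffic. For $n$ users, $K$ items, horizon $T$ and exponential return times, we prove that the minimax regret in total clicks is, up to logarithmic factors,

$$\min\big\{nT,\ n+\sqrt{KnT}+Kn^{2/3}\big\}.$$

With user identities, the term $Kn^{2/3}$ disappears. Our algorithm reads an item's return rate from the kink it puts in the traffic curve, long before most of the users who saw it have returned. The lower bound holds for every adaptive policy, even with exact timestamps. When time is divided into slots comparable to a return period, the extra term grows to $Kn$.

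**CCS CONCEPTS:** • Theory of computation → Regret bounds; • Information systems → Recommender systems

**KEYWORDS:** User return; anonymous feedback; minimax regret; linear sketches

## 1 INTRODUCTION

A recommender system collects more clicks when its users come back more often. Wu, Wang, Hong and Shi [18] turned this observation into a bandit problem, in which each recommendation produces a Bernoulli click and an exponential return time. Their algorithm, r²Bandit, handles a returning user by subtracting that user's previous timestamp from the current one. Everything it learns about return behavior comes from this subtraction.

The subtraction requires the system to recognize the user. A site without logins or tracking cookies cannot do so. It knows when each visit occurred, what was shown and whether there was a click, but it never observes a return time. Can it still optimize long-term engagement, and at what cost?

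One solution is to show a single item to everybody, wait for the traffic to settle, and record its level. This spends the whole population of $n$ users on every item. We show that about $n^{2/3}$ visits per item suffice. When the displayed item changes, the expected traffic stays continuous, but its slope jumps in proportion to the difference of the two return rates. Over a window of length $h$, the jump moves the visit count by about $nh^2$, against noise of size $\sqrt{nh}$. It therefore becomes visible at $h\approx n^{-1/3}$.

The harder question is whether one can do better. A policy could mix thousands of items, search among them by group testing, and react to the exact time of every visit. We prove that in the worst case all of this gains only logarithmic factors. We first show that a window of length about $n^{-1/3}$, including the policy's reactions inside it, can be simulated from a constant expected number of queries about power sums of the return rates. We then show that nearly $K$ such queries are needed to find the best item.

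Together these results determine the minimax regret, up to logarithmic factors, for all $n$, $K$ and $T$. Anonymity costs nothing for small catalogs or long horizons. In between, it can multiply the regret by $n^{1/3}$.

## 2 RELATED WORK

User return was first studied as a prediction problem, for example with hazard models [14]. Wu et al. [18] made it part of an online objective and analyzed a one-step approximation of the cumulative clicks. We use the context-free case of their model, with parameters shared among users as in their news experiment, and we measure cumulative clicks directly. For a single user this is a bandit with random costs and a budget [8]. All of these works observe the time that each action consumes.

A second line of work concerns delayed feedback. Pike-Burke et al. [16] let rewards arrive as anonymous sums. They obtained regret $O(\sqrt{KN\log K}+Kd\log N)$ over $N$ rounds with mean delay $d$, by playing each arm for long stretches. When feedback is attributed to arms, the delay term need not grow polynomially with the number of arms or the dimension [15, 17]. These results do not cover our model, where the delay determines the value of an item and also generates the next round. Since a return takes about $n$ visits, the long stretches of [16] would cost about $Kn$ here. We reduce this to $Kn^{2/3}$ and prove that the exponent is optimal. Other notions of anonymity include rewards aggregated over groups chosen by the learner [10] and offline comparison of rankers from unlinked counts [19].

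Our problem is also related to inference in infinite-server queues from unmatched arrivals and departures [6, 11, 12]. There, one service law is estimated from passive observations. Goldenshluger [11] notes that the lack of an explicit likelihood obstructs lower bounds, and proves one for a Gaussian surrogate. Our lower bound concerns a different, controlled problem, and is proved for the point process itself.

We borrow several tools. The algorithm combines phased elimination [2] with local polynomial estimates of a change in slope, as in regression kink designs [7]. The lower bound uses moment matching for sums of independent variables [9], rejection sampling that inspects only part of its proposal [4], and Prouhet–Tarry–Escott identities [5]. Its last step is in the spirit of the information and cut-and-paste arguments of [3]. Information bounds and moment matching were also combined for integer sketches in [13].

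## 3 METHODOLOGY

We first define the problem and describe the algorithm. We then prove the upper and lower regret bounds.

### 3.1 Problem Formulation

There are $n\ge1$ users, $K\ge2$ items and a horizon $T\ge1$, all known to the agent. Item $a$ has an unknown click probability $p_a\in[0,1]$ and an unknown return rate $\lambda_a\in[1/2,1]$. Every user visits at time 0. At each visit the agent recommends an item $a$, which generates two independent responses:

- a click with probability $p_a$, observed immediately;
- a return time $\Delta\sim\mathrm{Exp}(\lambda_a)$, after which the same user visits again.

The *log* is the list of visit times, recommended items and clicks. An *anonymous* policy chooses items from the log, the current time and its own randomness. An *identified* policy also knows which user made each visit.

The regret $\mathbf R(T)$ is the expected number of clicks in $[0,T]$ under the best identified policy that knows the parameters, minus the expected number under the agent's policy.

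Let $A_u(t)$ be the last item shown to user $u$ by time $t$. Put $\rho_a=p_a\lambda_a$ and $\gamma_a=\max_b\rho_b-\rho_a$. Every visit of $u$ except the last is followed by a return within the horizon, and returns have intensity $\lambda_{A_u(t-)}$. Hence

$$\mathbb E[\text{clicks}]=\mathbb E\int_0^T\sum_u\rho_{A_u(t)}\,dt+\mathbb E\sum_u p_{A_u(T)}.$$

It follows that

$$\mathbf R(T)\le n+\mathbb E\int_0^T\sum_u\gamma_{A_u(t)}\,dt\le 2nT. \tag{1}$$

If all $p_a=1$, the regret equals the expected integral in Eq (1).

To *broadcast* an item means to show it to every visitor. Visits after time 0 have total intensity at most $n$, and a user holds each recommendation for an expected time of at most 2. A policy that broadcasts $a(t)$ at time $t$ therefore satisfies

$$\mathbf R(T)\le 3n+2n\,\mathbb E\int_0^T\gamma_{a(t)}\,dt. \tag{2}$$

Throughout, $L=\lceil C_0\ln(2nKT)\rceil$. The absolute constants $C_0,C_1,C_2$ are sufficiently large, with $C_0$ chosen last. The positive absolute constants $c,C$ may change from line to line. "With high probability" means with failure probability $O(ne^{-L})$, which permits all the union bounds below. We write $\mathrm{TV}$ for total variation distance and $\mathrm{Geom}(\lambda)$ for the geometric law on $\{1,2,\dots\}$ with mean $1/\lambda$.

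### 3.2 A Kink-based Online Solution

We use two tests, each of which estimates $\rho_a$ to a given accuracy $\eta\le 1/2$.

**The steady test.** Broadcast $a$ for time $2L$. With high probability every user visits during this period. After that, visits and clicks are Poisson processes of rates $n\lambda_a$ and $n\rho_a$. Counting them for a further time $C_1L/(n\eta^2)$ estimates both $\lambda_a$ and $\rho_a$ within $\eta/4$, with high probability.

**The kink test.** Suppose a reference item $b$ has an estimate $\hat\lambda_b$ with error at most $\eta/4$, and suppose that

$$h:=C_1L^3(n\eta^2)^{-1/3}\le1. \tag{3}$$

Shift the clock so that the test starts at time $-h$. Broadcast $b$ on $(-h,0]$ and $a$ on $(0,h]$.

Condition on the full history at time $-h$, including identities. The users then evolve independently during the test. Let $\mu_u(t)=\lambda_{A_u(t)}$, and let $F(t)=\frac1n\sum_u\mathbb E\mu_u(t)$ be the expected traffic per user.

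While an item $i$ is broadcast, a user who has rate $\mu$ at time $t_0$ has expected rate $\lambda_i+(\mu-\lambda_i)e^{-\mu(t-t_0)}$ at time $t$. Thus, on each side of 0, all derivatives of $F$ are bounded by 1, and

$$F'(t)=\frac1n\sum_u\mathbb E\big[\mu_u(t)(\lambda_i-\mu_u(t))\big].$$

The law of $\mu_u(t)$ is continuous in $t$. Subtracting the two one-sided derivatives gives

$$\lambda_a-\lambda_b=\frac{F'(0+)-F'(0-)}{F(0)}. \tag{4}$$

This identity holds whatever was recommended earlier. Kink tests can therefore follow one another without any waiting period.

To estimate Eq (4), let $P_k$ be the shifted Legendre polynomials on $[0,1]$, and define

$$\kappa_l(y)=\sum_{k<L}(2k+1)P_k^{(l)}(0)P_k(y),\qquad l=0,1.$$

By orthogonality, $\int_0^1\kappa_lP=P^{(l)}(0)$ for every polynomial $P$ of degree below $L$. Since $|P_k|\le1$ and $|P_k'(0)|=k(k+1)$, we have $|\kappa_l|\le L^4$. With sums running over visit times $t$, set

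$$\hat\lambda_a=\hat\lambda_b+\frac{(nh^2)^{-1}\sum_{-h<t\le h}\kappa_1(|t|/h)}{(nh)^{-1}\sum_{0<t\le h}\kappa_0(t/h)}. \tag{5}$$

Let $\hat p_a$ be the click frequency in the first $\lceil nh/4\rceil$ visits of $(0,h]$. The test returns $\hat\rho_a=\hat p_a\hat\lambda_a$, or 0 if this is undefined.

**Algorithm 1** KinkBandit

> **Inputs:** $n,K,T$. Set $\mathcal A\leftarrow\{1,\dots,K\}$.
>
> **for** $\eta=1/2,\,1/4,\,1/8,\dots$, until time $T$ **do**
> 1. Choose any $b\in\mathcal A$, and run the steady test on $b$.
> 2. For every other $a\in\mathcal A$, run the kink test with reference $b$ if Eq (3) holds. Otherwise run the steady test on $a$.
> 3. Set $\mathcal A\leftarrow\{a\in\mathcal A:\hat\rho_a\ge\max_{i\in\mathcal A}\hat\rho_i-2\eta\}$.
>
> **end for**

### 3.3 Regret Analysis

**Lemma 3.1.** *With high probability, the kink test returns an estimate with $|\hat\rho_a-\rho_a|\le\eta$.*

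*Proof.* Eq (3) implies $\eta\ge n^{-1/2}$ and $nh\ge C_1L^3/\eta^2$. Expand $F$ to degree $L-1$ on each side of 0. The numerator and denominator in Eq (5) have means $F'(0+)-F'(0-)$ and $F(0)$, up to errors of at most $2L^4/L!\le e^{-L}$. These errors are negligible compared with $\eta$.

Each sum in Eq (5) consists of $n$ independent user contributions. The contribution of $u$ is at most $L^4N_u$ in absolute value, where $N_u$ is dominated by a Poisson variable of mean $2h$. Since $\mathbb E[e^{N_u}-1]\le Ch$, Bernstein's inequality bounds the deviation of each sum by $CL^4\sqrt{nhL}$ with high probability. After normalization, both deviations are at most

$$CL^{9/2}(nh^3)^{-1/2}=C\,C_1^{-3/2}\eta.$$

As $F(0)\ge1/2$, Eq (4) gives $|\hat\lambda_a-\lambda_a|\le\eta/2$ when $C_1$ is large.

The number of visits in $(0,h]$ dominates a Poisson variable of mean $nh/2$. Hence, with high probability, $\hat p_a$ is defined and lies within $\eta/4$ of $p_a$. The two bounds give the claim. □

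**Theorem 3.2.** *KinkBandit is anonymous, and on every instance it satisfies*

$$\mathbf R(T)\le C\min\big\{nT,\ nL+\sqrt{KnTL}+Kn^{2/3}L^4\big\}.$$

*Proof.* The phase with accuracy $\eta$ lasts at least $1/(n\eta^2)$, so $O(L)$ phases start. The event that some test fails contributes at most 1 to Eq (2). Outside this event, an optimal item is never removed, and every item active in phase $\eta$ has $\gamma_a\le8\eta$.

When Eq (3) fails, the waiting time $2L$ of a steady test is at most $2Lh$. In either case, phase $\eta$ lasts at most

$$2L+CKL^4(n\eta^2)^{-1/3}+CKL/(n\eta^2).$$

Its contribution to Eq (2) is therefore at most

$$C\big(nL\eta+Kn^{2/3}L^4\eta^{1/3}+KL/\eta\big).$$

Sum this over the dyadic values $\eta\ge\eta_*:=\sqrt{KL/(nT)}$. The remaining phases contribute at most $16nT\eta_*$. Together with Eq (1), this proves the theorem. □

The next proposition gives the benchmark with identities. Its proof is standard.

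**Proposition 3.3.** *Some identified policy has regret $O(n+\sqrt{KnTL})$ on every instance. Every policy, identified or not, has regret at least $c\min\{nT,\,n+\sqrt{KnT}\}$ on some instance.*

*Proof.* In phase $\eta$, broadcast each active item for time $C_1L/(n\eta^2)$, and keep the last one on display for one more time unit. Identities provide independent samples of the click and of $\mathbf 1\{\Delta\le1\}$, whose mean is $1-e^{-\lambda_a}$. These estimate $\rho_a$ within $\eta$ with high probability. The phase lasts at most $1+C_1KL/(n\eta^2)$, and the preceding summation gives the upper bound.

For the lower bound, first let all $p_a=1$. Give a uniformly random item rate 1 and all others rate $1/2$. In expectation, at least $n/2$ users receive a slow item at time 0, which costs at least $cn$.

Next let all $\lambda_a=1$. The visit times are then independent of the policy and the clicks. With probability at least $1/2$ there are at least $N=\lceil nT\rceil$ visits. Every policy has pseudo-regret at least $c\min\{N,\sqrt{KN}\}$ over $N$ rounds of some $K$-armed Bernoulli bandit [1, proof of Theorem 5.1]. Apply this to the first $N$ visits. □

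### 3.4 The Cost of Anonymity Is Unavoidable

**Theorem 3.4.** *For every anonymous policy there is an instance on which*

$$\mathbf R(T)\ge c\min\{nT,\ n+\sqrt{KnT}\}+cL^{-19}\min\{nT,\ Kn^{2/3}\}.$$

Let $J=L^3$. For $x\in\{0,\dots,J\}^K$, consider the instance

$$p_a=1,\qquad \lambda_a=1-\frac{x_a}{10J}.$$

In the *null model*, the $x_a$ are independent and uniform on $\{1,\dots,J\}$. In *model $j$*, we instead set $x_j=0$. Item $j$ is then better than every other item by at least $1/(10J)$.

Put $\phi(y)=(1,y,\dots,y^L)$. A *moment query* names a list of at most $n$ items, with repetitions allowed, and receives the sum of $\phi(x_a)$ over the list.

The proof has three steps. A moment query essentially determines the aggregate return behavior of a list. A few such queries suffice to simulate the log. Finally, a few such queries cannot distinguish the null model from most of the models $j$.

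**Lemma 3.5.** *Take two lists of at most $n$ values in $\{0,\dots,J\}$ with the same sum of $\phi$. For each value $y$, independently draw a $\mathrm{Geom}(1-y/(10J))$ variable. The laws of the two resulting histograms are within total variation distance $n2^{-L}$.*

*Proof.* Regard histograms as elements of the free abelian group on generators $1,2,\dots$. Summable complex measures on this group form a commutative Banach algebra under convolution. Let $z_g$ be the point mass at generator $g$. One draw with parameter $1-\varepsilon$ has law

$$\psi(\varepsilon)=\sum_{g\ge1}(1-\varepsilon)\varepsilon^{g-1}z_g=z_1\Big(1+\sum_{k\ge1}\varepsilon^k(z_{k+1}-z_k)z_1^{-1}\Big).$$

For complex $|\varepsilon|\le1/5$, the last sum has norm at most $1/2$. The logarithm series and Cauchy's estimate give

$$\psi(\varepsilon)=z_1\exp\Big(\sum_{k\ge1}b_k\varepsilon^k\Big),\qquad \|b_k\|\le5^k.$$

The law of a histogram is $\prod_i\psi(\varepsilon_i)$, with all $\varepsilon_i\in[0,1/10]$. The two lists have equal lengths and equal power sums up to order $L$. Their laws therefore differ by a factor $\exp\Xi$, where $\|\Xi\|\le n\sum_{k>L}2^{-k}=n2^{-L}$. Their distance is at most $(e^{\|\Xi\|}-1)/2\le n2^{-L}$. □

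**Lemma 3.6.** *Let $n\ge C_2L^2$ and $1\le T'\le T$. For every anonymous policy, there is a randomized procedure that makes at most $CT'(nL)^{1/3}$ moment queries and, for every $x$, outputs a log within total variation distance $1/20$ of the policy's log on $[0,T']$.*

*Proof.* The procedure first draws the policy's random seed. Since every visit yields a click, the recommendations are then determined by the visit times. For now, allow two kinds of *calls*: reading one $x_a$, and drawing the exact histogram of Lemma 3.5 for a list of items.

**The state.** An $\mathrm{Exp}(\lambda)$ time is a sum of $\mathrm{Geom}(\lambda)$ independent $\mathrm{Exp}(1)$ stages. Call a user's number of remaining stages the user's *counter*. Because the policy is anonymous, the log and the histogram of the $n$ counters together form a Markov process. One call produces its state at time 0.

Put

$$h=(nL)^{-1/3},\qquad m=nh,\qquad D=\lceil n/2\rceil.$$

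Then $\sqrt{mL}=1/h$, $mh^2=1/L$ and $m\ge C_2^{2/3}L$. We will advance the state through a window, written $(0,h]$, using $O(1)$ calls in expectation.

At any fixed time, given the history with identities, the counters are independent and each equals 1 with probability at least $0.9$. With high probability, at least $D$ counters equal 1. Select $D$ such users and call them the *cover*.

Run every other user's stages until that user's first return or time $h$, whichever comes first. This needs no calls. Let $S_0$ be the set of these first return times. Each of these at most $n/2$ users returns independently with probability at most $h$, so $|S_0|\le m$ with high probability. The procedure gives up if the cover does not exist or if $|S_0|>m$. Condition on everything drawn so far.

**The law of a window.** Let $S$ be the set of all other visit times in the window. Put $k=|S|$ and $V=S_0\cup S$. For $v\in V$, let $\lambda_v$ be the rate of the item shown at time $v$.

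Each $v\in V$ has an *outcome*. Either it *claims* a time $s\in S\cap(v,h]$, meaning that its user next returns at $s$, or its user reaches time $h$ with some counter $g$. Claimed times are distinct, and the unclaimed times in $S$ are first returns of cover users. If there are $q$ claims, the joint density of $S$ and the outcomes is

$$f=\frac{D!\,e^{-(D-k+q)h}}{(D-k+q)!}\prod_{s\text{ unclaimed}}e^{-s}\prod_{v\text{ claims }s}\lambda_ve^{-\lambda_v(s-v)}\prod_{v\text{ has counter }g}e^{-\lambda_v(h-v)}\lambda_v(1-\lambda_v)^{g-1}.$$

The first returns of the cover alone have density

$$f_0(S)=\frac{D!}{(D-k)!}\,e^{-(D-k)h}\prod_{s\in S}e^{-s},$$

which does not depend on $x$. For $k<D$, put $\theta=1/(D-k)$ and $\chi(q)=\prod_{l=1}^q(1+l\theta)^{-1}\le1$. For distinct claims,

$$\frac f{f_0}=\chi(q)\prod_{v\text{ claims }s}\theta\lambda_ve^{-\lambda_v(s-v)-(h-s)}\prod_{v\text{ has counter }g}e^{-\lambda_v(h-v)}\lambda_v(1-\lambda_v)^{g-1}. \tag{6}$$

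**Regular windows.** Call $S$ *regular* if

$$\big|\,|S\cap(t,h]|-D(h-t)\,\big|\le C/h\quad\text{for all }t\in[0,h].$$

Under $f$, this holds with high probability. Indeed, the number of first returns of the cover in $(t,h]$ is binomial with mean $D(h-t)+O(mh)$. Bernstein's inequality on a grid of $n$ times, together with monotonicity, bounds all its deviations by $C\sqrt{mL}$. Given at most $2m$ first returns in total, the number of further visits is dominated by a Poisson variable of mean $2mh$. That number is $O(mh+L)=O(1/h)$ with high probability.

For regular $S$ we have $k\le m$, $|V|\le2m$ and $\theta\le4/n$. Writing $k_v=|S\cap(v,h]|$, we also have

$$\theta k_v=h-v+O(h^2+1/m)=h-v+O(1/m).$$

Define

$$w_v=\begin{cases}e^{-\lambda_v(s-v)-(h-s)}&\text{if $v$ claims $s$,}\\[2pt] e^{-\lambda_v(h-v)}/(1-\theta k_v\lambda_v)&\text{otherwise.}\end{cases}$$

In the first case, $w_v\in[1-h,1]$. In the second case, $|w_v-1|\le\zeta$ for a fixed $\zeta=C/m$, uniformly in $x$.

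**Rejection sampling.** Repeat the following trial, with fresh randomness, until it is accepted.

1. Draw $S$ from $f_0$, and reject if it is not regular. Run the policy on the visit times $V$ to obtain the recommended items.
2. Independently, let each $v\in V$ *point* at one element of $S\cap(v,h]$, each with probability $\theta$, or at nothing with probability $1-\theta k_v$. Draw $Z_v\sim\mathrm{Geom}(\lambda_v)$ and a uniform $U_v\in[0,1]$.
3. If $v$ points at nothing, give it counter $Z_v$. If it points at $s$, let it claim $s$ when $Z_v=1$, and give it counter $Z_v-1$ otherwise.
4. Accept if the claims are distinct, $U_v\le w_v/(1+\zeta)$ for all $v$, and an independent coin with success probability $\chi(q)(1+\zeta)^{|V|-2m}$ succeeds.

In this trial, $v$ claims a given $s>v$ with probability $\theta\lambda_v$. It has counter $g$ with probability $(1-\theta k_v\lambda_v)\lambda_v(1-\lambda_v)^{g-1}$. By Eq (6), the density of proposing and accepting an outcome is exactly

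$$(1+\zeta)^{-2m}\,f\,\mathbf 1\{S\text{ regular}\}.$$

Since $\zeta m=C$, a trial succeeds with probability at least $c$. The accepted trial has the true law conditioned on regularity.

**The cost of a trial.** The pointers and the $U_v$ need no calls. Call $v$ *exposed* if any of the following holds:

- it points at the same time as another visit;
- $U_v>1-2\zeta$;
- it points somewhere and $U_v>1-h-2\zeta$.

The expected number of exposed visits is at most

$$(2m)^2m\theta^2+4m\zeta+2m^2\theta(h+2\zeta)=O(mh^2+m\zeta)=O(1).$$

For each exposed visit, read its item's parameter and draw $Z_v$.

An unexposed visit cannot share a claim, and it passes its test in step 4 whatever $Z_v$ and $\lambda_v$ are. We therefore need only two histograms of the unexposed $Z_v$: one for visits that point somewhere, and one for the rest. Together with the exposed visits, they determine $q$ and the histogram of the counters produced by $V$.

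The other counters at time $h$ belong to users who did not return in the window. Among them, $D-k+q$ are cover users with counter 1, and the rest were already simulated. Thus a trial, and hence a window, takes $O(1)$ calls in expectation.

**Replacing the calls.** Run $\lceil T'/h\rceil$ windows, and give up if the number of calls would exceed $Q=CT'/h$. By Markov's inequality, this happens with probability at most $1/100$.

Reading $x_a$ is a moment query on one item. Replace each histogram call by a moment query, choose any list of values with that answer, and sample the histogram of the chosen list. Give up if an answer is inconsistent with all lists. By Lemma 3.5, the total error is at most

$$1/100+O(Qne^{-L})+Qn2^{-L}\le1/20.\qquad\square$$

It remains to hide item $j$ from moment queries. An information bound alone does not suffice, because the value $x_j=0$ lies outside the support of the null model. We reach this value through a short sequence of integer moves, each hidden by a different group of items.

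**Lemma 3.7.** *Consider a randomized procedure that makes at most $Q$ adaptive moment queries. Let $\mathbb P_0$ and $\mathbb P_j$ be the laws of its output in the null model and in model $j$. Then*

$$\frac1K\sum_{j=1}^K\mathrm{TV}(\mathbb P_j,\mathbb P_0)\le3\sqrt{L^{15}Q/K}.$$

*Proof.* By convexity, we may fix the procedure's randomness. It then suffices to compare the laws of the transcript $\tau$ of queries and answers. We let the procedure stop on any impossible answer, so it is defined for arbitrary integer answers.

In the null model, each answer has at most $(2nJ^L)^L$ possible values. The entropy of $\tau$ is therefore at most $B:=QL^3$.

**An integer identity.** The $2^{J+1}$ subsets of $\{0,\dots,J\}$ produce at most $(J+2)^{(L+1)(L+2)/2}<2^{J+1}$ different sums of $\phi$. Two distinct subsets therefore have the same sum, and in particular the same size. Remove their common elements, and translate both so that the smallest remaining element is 0. By the binomial theorem, the sums remain equal. We obtain

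$$\phi(0)=\phi(\alpha_1)+\sum_{i=2}^r\big(\phi(\alpha_i)-\phi(\beta_i)\big),\qquad r\le J,\quad \alpha_i,\beta_i\in\{1,\dots,J\}. \tag{7}$$

**Adding two moves.** Fix $j$. For $z\in\mathbb Z^{L+1}$, modify the null model by using $z$ in place of $\phi(x_j)$ in all answers. For a set $G$ of items other than $j$, let $\nu_G^z$ be the resulting law of

$$\big(\tau,\ (x_a)_{a\notin G\cup\{j\}}\big).$$

We claim that, for disjoint $G$ and $G'$,

$$\mathrm{TV}\big(\nu^{z}_{G\cup G'},\nu^{z'+z''-z}_{G\cup G'}\big)\le\mathrm{TV}\big(\nu_G^{z},\nu_G^{z'}\big)+\mathrm{TV}\big(\nu_{G'}^{z},\nu_{G'}^{z''}\big). \tag{8}$$

Fix a possible transcript $\tau$ and the values $w$ of the items outside $G\cup G'\cup\{j\}$. The transcript occurs exactly when all its listed queries receive their listed answers. For these fixed queries, let $\pi$ and $\pi'$ be the laws of the contributions of $G$ and $G'$ to the vector of answers. These contributions are independent.

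Let $y_0$ be the total they must contribute when item $j$ uses $z$. Let $\xi$ and $\xi'$ be the changes in the contribution of $j$ when $z$ is replaced by $z'$ and by $z''$. Given $w$, the probabilities of $\tau$ under $z$ and under $z'+z''-z$ are

$$\sum_{y+y'=y_0}\pi(y)\pi'(y')\qquad\text{and}\qquad\sum_{y+y'=y_0}\pi(y-\xi)\pi'(y'-\xi').$$

The positive part of their difference is at most

$$\sum_{y+y'=y_0}\Big[\big(\pi(y)-\pi(y-\xi)\big)_+\,\pi'(y')+\pi(y)\,\big(\pi'(y')-\pi'(y'-\xi')\big)_+\Big].$$

The first part of this sum is the average, over the values $x_{G'}$, of

$$\big(\Pr\nolimits_z(\tau\mid w,x_{G'})-\Pr\nolimits_{z'}(\tau\mid w,x_{G'})\big)_+.$$

Summing over $\tau$ and averaging over $w$ turns it into $\mathrm{TV}(\nu_G^z,\nu_G^{z'})$. The second part is symmetric. This proves Eq (8).

**Hiding one move.** Let $\nu_G=\frac1J\sum_{y=1}^J\nu_G^{\phi(y)}$ be the null law, and put

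$$\sigma_G=\max_{1\le y\le J}\mathrm{TV}\big(\nu_G^{\phi(y)},\nu_G\big).$$

Enlarging $G$ cannot increase $\sigma_G$. In the null model, the average over $y$ of $\mathrm{KL}(\nu_G^{\phi(y)}\|\nu_G)$ equals $I(x_j;\tau\mid x_{H^c})$, where $H=G\cup\{j\}$. Pinsker's inequality gives

$$\sigma_G^2\le\tfrac J2\,I(x_j;\tau\mid x_{H^c}).$$

Choose $j$ uniformly at random. Among the other items, choose uniformly random disjoint sets $G_1,\dots,G_r$ of size $\lfloor(K-1)/r\rfloor$. Given $H=G_i\cup\{j\}$, the item $j$ is uniform in $H$, and $|H|\ge K/r$. Independence of the coordinates gives

$$\sum_{a\in H}I(x_a;\tau\mid x_{H^c})\le I(x_H;\tau\mid x_{H^c})\le B.$$

Consequently, $\mathbb E\,\sigma_{G_i}\le\sqrt{JrB/(2K)}$ for every $i$.

**Chaining the moves.** Let $z_1=\phi(\alpha_1)$ and $z_i=z_{i-1}+\phi(\alpha_i)-\phi(\beta_i)$. Let $W_i=G_1\cup\dots\cup G_i$ and $\delta_i=\mathrm{TV}(\nu_{W_i}^{z_i},\nu_{W_i})$. Then $\delta_1\le\sigma_{G_1}$.

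Apply Eq (8) to the sets $W_{i-1}$ and $G_i$, with $z=\phi(\beta_i)$, $z'=z_{i-1}$ and $z''=\phi(\alpha_i)$. The triangle inequality gives

$$\delta_i\le\sigma_{W_i}+(\sigma_{W_{i-1}}+\delta_{i-1})+2\sigma_{G_i}\le\delta_{i-1}+\sigma_{G_1}+3\sigma_{G_i}.$$

By Eq (7), $z_r=\phi(0)$, which is model $j$. The average distance in the lemma is therefore at most

$$\mathbb E\,\delta_r\le4r\sqrt{JrB/(2K)}\le3J^2\sqrt{B/K}=3\sqrt{L^{15}Q/K}.\qquad\square$$

*Proof of Theorem 3.4.* It suffices to prove each of the two terms separately. Proposition 3.3 gives the first. For the second, set

$$T'=\min\{T,\ c_1K/(n^{1/3}L^{16})\},$$

where $c_1$ is a small absolute constant.

If $T'<1$, the second term is $O(n)$. If $n<C_2L^2$, it is $O(\min\{nT,K\})$, and $\min\{nT,K\}\le\sqrt{KnT}$. In both cases Proposition 3.3 already suffices.

In the remaining case, apply Lemmas 3.6 and 3.7. For small $c_1$, the laws of the true log on $[0,T']$ in model $j$ and in the null model have distance at most $1/20+1/10+1/20=1/5$, on average over $j$.

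Let $\mathcal E_j$ be the event that at least $nT'/8$ visits in $[0,T'/2]$ receive an item other than $j$. The number of visits in this interval dominates a Poisson variable of mean $0.45nT'$. It is therefore at least $nT'/4$ with probability at least $0.9$. At most one item receives more than half of the visits. Hence the null probability of $\mathcal E_j$, averaged over $j$, is at least $0.9(1-1/K)\ge0.45$.

It follows that, for some $j$, the event $\mathcal E_j$ has probability at least $1/4$ in model $j$. Each recommendation made by time $T'/2$ is held within the horizon for a conditional expected time of at least $1-e^{-1/2}>1/3$. Every item other than $j$ has gap at least $1/(10J)$. Since all $p_a=1$, the regret equals the expected integral in Eq (1). Its average over model $j$ is thus at least

$$\frac14\cdot\frac{nT'}8\cdot\frac13\cdot\frac1{10J}\ge cL^{-19}\min\{nT,\ Kn^{2/3}\}.$$

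Some instance in model $j$ has at least this regret. □

## 4 COMPARISONS

Our comparisons are analytical, and we report no experiments. Orders of growth in this section omit powers of $L$.

### 4.1 Comparison with slotted time

The regret analysis in [18] divides time into intervals. For anonymous users, such a step can change the answer. Consider the *slotted* model, in which visits occur at integer times $0,\dots,T$ and return times are $\mathrm{Geom}(\lambda_a)$. The mean return times are the same as before.

**Corollary 4.1.** *In the slotted model, the minimax regret of anonymous policies is $\min\{nT,\ \sqrt{KnT}+Kn\}$, up to powers of $L$.*

*Proof.* Eqs (1) and (2) hold with sums over slots in place of integrals. Run Algorithm 1 with steady tests only, rounding their lengths up. The counts are now binomial, and phase $\eta$ lasts $O(KL+KL/(n\eta^2))$ slots. The summation in Theorem 3.2 gives regret $O(KnL+\sqrt{KnTL})$.

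The two lower-bound constructions in Proposition 3.3 still apply. For the term $Kn$, let a user's counter be the number of slots until the next visit. One histogram call advances the state by one slot. Put $T'=\min\{T,\lfloor c_1K/L^{15}\rfloor\}$. If $T'=0$, the bound $cn$ suffices.

Otherwise, Lemmas 3.5 and 3.7 give average distance at most $1/5$ between the logs of the first $T'$ slots in the null model and in model $j$. By Markov's inequality applied to the absences, these slots contain at least $nT'/4$ visits with probability at least $0.86$. As above, in some model $j$, at least $nT'/8$ of these visits receive an item other than $j$ with probability at least $1/5$. Each costs at least $1/(10J)$. The regret is therefore at least $cL^{-18}\min\{nT,Kn\}$. □

### 4.2 Comparison with identified users

The table collects the three rates, each capped at $nT$. The last column is the horizon beyond which the regret falls below linear.

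| Setting | Minimax regret | Time needed to learn |
|---|---|---|
| Identified users | $n+\sqrt{KnT}$ | $1+K/n$ |
| Anonymous, continuous time | $n+\sqrt{KnT}+Kn^{2/3}$ | $1+K/n^{1/3}$ |
| Anonymous, slotted time | $\sqrt{KnT}+Kn$ | $K$ |

In one return period, an identified audience evaluates about $n$ items, while an anonymous audience evaluates about $n^{1/3}$. The first two rates agree when $K\le n^{1/3}$ or $T\ge Kn^{1/3}$.

Their ratio never exceeds order $n^{1/3}$, because

$$\min\{nT,\ Kn^{2/3}\}\le n^{1/3}\sqrt{KnT}.$$

This ratio is attained at $K=n$ and $T=n^{2/3}$. There the identified regret is $n^{4/3}$, whereas the anonymous regret is $n^{5/3}=nT$.

## 5 CONCLUSION

Long-term engagement can be optimized without observing a single return time. In the shared exponential return model, losing user identities adds $Kn^{2/3}$ to the minimax regret, up to logarithmic factors and the cap $nT$. Measuring kinks in traffic attains this rate, and no adaptive mixture of items improves on it by more than logarithmic factors.

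The powers of the logarithm are large and have not been optimized, so the separation is asymptotic. Our analysis also assumes a fixed population with common parameters. The cost of anonymity with item features, changing candidate pools or heterogeneous users remains open.
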